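# ENVELOPE THEOREMS FOR FINITE PARAMETER CHANGES IN ZERO-SUM GAMES

Claude

*Autonomous unpublished manuscript*

The envelope formula is often used to predict the effect of a finite change in a parameter. This paper asks how small the change must be when the value is that of a zero-sum game. Consider games with $d$ pure strategies per player, in which the derivatives of payoffs in the parameter are bounded by one and 1-Lipschitz. For any fixed tolerance in $(0,1)$ on the average error per unit of change, the worst-case answer is $d^{-\Theta(\log d)}$. In particular, there are games with bounded affine payoffs whose marginal value is close to a square wave with $d^{\Omega(\log d)}$ reversals. We apply the results to discrete parameter spaces, linear programs with parameterized constraints, and games of incomplete information, where the upper bound on the number of reversals survives with independent types and fails with correlated types.

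KEYWORDS: Envelope theorem, zero-sum game, marginal value, sensitivity analysis, nonnegative rank.

## 1. INTRODUCTION

AN ENVELOPE THEOREM describes an infinitesimal change in a parameter, but it is usually put to work on a finite one. An analyst who observes behavior at the parameter value $t$ predicts that a change of size $h$ will alter the value by $h$ times the partial derivative of the payoff, with behavior held fixed.[1] For a single decision maker with a fixed choice set, this is easy to justify. Suppose that $t\in[0,1]$ and that the partial derivative is bounded by one and 1-Lipschitz in $t$. Then the error per unit of change, averaged over $t$, is at most $4h$, however large the choice set.

Milgrom and Segal (2002, Theorem 4) showed that the envelope formula also holds almost everywhere for the value of a zero-sum game. Unlike their general theorems on maximization, this result needs topological assumptions. Its proof discards the countably many isolated points of the equilibrium path and gives no indication of how small $h$ must be. Their Example 4, an infinite game in which the formula fails at every $t$, suggests that the answer depends on the size of the game.

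We determine this dependence up to a constant factor in the exponent. Keep the above normalization, fix a tolerance $\varepsilon\in(0,1)$, and give each player $d$ pure strategies. Then $[0,1]$ can be cut into $d^{O(\log d)}$ intervals, inside each of which the formula is accurate to within $\varepsilon$ at every equilibrium. Conversely, for all large $d$ there is a game with bounded payoffs, affine in $t$, whose marginal value is close in mean to a square wave alternating $d^{\Omega(\log d)}$ times between $1$ and $-1$. The step size at which the formula becomes reliable on average in all such games is therefore $d^{-\Theta(\log d)}$. No inverse polynomial in $d$ is small enough, yet exponentially small steps are never needed.

The intuition is as follows. The envelope formula evaluates the marginal payoff at a pair of strategies chosen for the same parameter value. The equilibrium conditions restrict it only at pairs chosen for different values. The formula can thus mislead only if the marginal payoff can detect whether the players are responding to the same value. A payoff matrix resembles a referee who receives $\log_2 d$ bits from each of two independently randomizing players. Such a referee can test the equality of strings whose length is of order $(\log d)^2$, and of no longer ones.[2] This suggests that $d^{\Theta(\log d)}$ parameter values can be told apart.

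The main difficulty is that players, unlike the parties to a communication protocol, must be given incentives. Superpolynomially many pairs of strategies have to be made exact equilibria, although there are only polynomially many payoffs to choose. We show that this is possible when a certain matrix has small nonnegative rank, and we design an equality test with that property.

We know of no earlier treatment of this question. Work on marginal values, from Mills (1956) to the recent envelope theorems, concerns derivatives and their integrals.[3] Parametric linear programs can have exponentially many breakpoints (Murty (1980)), but in those examples the value is convex or concave, so its slope never turns back. Ashkenazi-Golan, Solan, and Zseleva (2019) characterize the value functions of finite games with polynomial payoffs when the size of the game is unrestricted.

Section 2 proves an envelope theorem for finite changes and develops the tools for constructing games. Section 3 obtains the matching bounds for matrix games, and then turns to discrete parameter spaces, parameterized constraints, and incomplete information. Section 4 lists what remains open.

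---

[1] See Chetty (2009) for the use of envelope arguments in welfare analysis.

[2] The protocol is due to Ambainis (1996), and the matching bound to Newman and Szegedy (1996) and Babai and Kimmel (1997).

[3] Examples are Morand, Reffett, and Tarafdar (2015), Marimon and Werner (2021), and Sinander (2022).

## 2. GENERAL RESULTS

Let $X$ and $Y$ be nonempty sets. Player 1 chooses $x\in X$ to maximize $f(x,y,t)$, and player 2 chooses $y\in Y$ to minimize it. We assume that $f$ is continuously differentiable in $t\in[0,1]$, that $|f_t|\le1$, and that a saddle point exists at every $t$. Write $V(t)$ for the saddle value and $D(s,t)=(V(t)-V(s))/(t-s)$.

If $(x_s,y_s)$ and $(x_t,y_t)$ are saddle points at $s<t$, the saddle-point inequalities give

$$(1)\qquad \frac1{t-s}\int_s^t f_t(x_s,y_t,\tau)\,d\tau\;\le\; D(s,t)\;\le\;\frac1{t-s}\int_s^t f_t(x_t,y_s,\tau)\,d\tau .$$

In particular, $V$ is 1-Lipschitz. We use two measures of the accuracy of the envelope formula.

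DEFINITION: A finite set $Z\subset[0,1]$ is a set of *$\varepsilon$-breakpoints* if

$$|V(t)-V(s)-(t-s)f_t(x,y,s)|\le\varepsilon|t-s|$$

whenever the closed interval with endpoints $s$ and $t$ misses $Z$ and $(x,y)$ is a saddle point at $s$. The least size of such a set is denoted by $\kappa(\varepsilon)$. The *average error* at step size $h\in(0,1)$ is

$$\operatorname{Err}(h)=\int_0^{1-h}|D(t,t+h)-V'(t)|\,dt .$$

Suppose that $\kappa(\varepsilon)$ is finite for all $\varepsilon>0$, as it will be in every game of Section 3. Letting $\varepsilon\to0$ along a sequence shows that, outside a countable set, $V'(t)$ exists and equals $f_t(x,y,t)$ at every saddle point. The integrand above is then at most $\varepsilon$, except on a set of measure at most $h\kappa(\varepsilon)$, where it is at most $2$. Hence

$$(2)\qquad \operatorname{Err}(h)\le\varepsilon+2h\kappa(\varepsilon).$$

As a benchmark, let $Y$ be a singleton and let $f_t$ be 1-Lipschitz in $t$. Then $U(t)=V(t)+t^2/2$ is a supremum of convex functions, with slopes in $[-1,2]$. Therefore

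$$\operatorname{Err}(h)\le\int_0^{1-h}[U'(t+h)-U'(t)]\,dt+h/2\le4h.$$

In games this convexity is lost. The first theorem replaces it with a count of player 2's essentially different choices, leaving $X$ arbitrary.

THEOREM 1: *Let $\delta>0$. Suppose that $Y\times[0,1]$ is covered by $M$ rectangles $Y'\times J$, with $J$ an interval, on each of which $f_t(x,\cdot,\cdot)$ varies by at most $\delta$ for every $x\in X$. Then $\kappa(10\delta)\le2M\lceil2/\delta\rceil^2$.*

PROOF: Partition $[-1,1]$ into $L=\lceil2/\delta\rceil$ intervals of length at most $\delta$, called bands. Give each triple $(x,y,t)$, where $(x,y)$ is a saddle point at $t$, a *color* consisting of a rectangle that contains $(y,t)$ and the band that contains $f_t(x,y,t)$. For each color that is used, put into a set $Z_0$ the infimum and the supremum of the parameter values at which it occurs. Then $Z_0$ contains $0$ and $1$, and $|Z_0|\le2ML$.

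Take $s<t$ in the same component $I$ of $[0,1]\setminus Z_0$. Take any saddle points at $s$ and $t$, and denote the values of $f_t$ there by $p_s$ and $p_t$. We claim that

$$(3)\qquad p_t-3\delta\le D(s,t)\le p_s+3\delta .$$

By the choice of $Z_0$, the color at $s$ recurs at some $u>t$. By (1), $D(s,t)$ is at most an average of $f_t(x_t,y_s,\cdot)$, and $D(t,u)$ is at least an average of $f_t(x_t,y_u,\cdot)$. Both averages are taken within one rectangle, so $D(s,t)\le D(t,u)+\delta$. Since $D(s,u)$ is a convex combination of these two slopes, $D(s,t)\le D(s,u)+\delta$. By (1) again, $D(s,u)\le p_u+\delta\le p_s+2\delta$. This proves the second inequality in (3).

Likewise, the color at $t$ occurs at some $r<s$. Then $D(r,s)\le D(s,t)+\delta$, and so

$$D(s,t)\ge D(r,t)-\delta\ge p_r-2\delta\ge p_t-3\delta .$$

For $s\in I$, let $g(s)$ be the supremum of $p_t$ over all saddle points at all $t\in I$ with $t>s$. Since $g$ is nonincreasing, at most $L-1$ further points cut $I$ into open intervals on each of which $g$ stays in one band. Adding these points for every $I$ gives a set $Z$ with $|Z|\le2ML^2$.

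Consider one of the resulting intervals, on which $g\in[a,a+\delta]$, say. For $s$ in this interval, (3) gives $p_s\ge g(s)-6\delta\ge a-6\delta$. Also $p_s\le g(s')\le a+\delta$ for $s'$ slightly below $s$. By (3), every slope $D(s,t)$ within the interval lies in $[a-9\delta,a+4\delta]$. It thus differs from both $p_s$ and $p_t$ by at most $10\delta$. *Q.E.D.*

The first and last occurrences of the colors play the part of the isolated points in the proof of Milgrom and Segal's Theorem 4. The next example, patterned on their Example 4, shows that linear growth in $M$ cannot be avoided. It will also serve to remove large payoffs from a game.

EXAMPLE 1: Take a matrix game $A+tB$ with $V(0)=V(1)=0$, whose entries satisfy $|B|\le1$ and $|A|\le L$ for a positive integer $L$. Let the players also announce integers $l,l'\in\{0,\dots,L-1\}$, and let the payoff be

$$\begin{cases}A/L+(t-l/L)B&\text{if } l=l',\\ t-l/L&\text{if } l>l',\\ (l+1)/L-t&\text{if } l<l'.\end{cases}$$

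All intercepts now lie in $[-2,2]$ and all slopes in $[-1,1]$. For $t\in[l/L,(l+1)/L]$, the Lipschitz property of $V$ gives

$$|V(Lt-l)/L|\le\min\{t-l/L,\;(l+1)/L-t\}.$$

It follows that there is a saddle point at which both players announce $l$ and play optimally for the parameter $Lt-l$. The new value is therefore $V(Lt-l)/L$, so its graph consists of $L$ reduced copies of the old one.

Starting from the $1\times2$ game with payoffs $t$ and $1-t$, we obtain a game with $2L$ columns and pure saddle points. Restricted to pure strategies, it satisfies the hypothesis of Theorem 1 with $M=2L$ for every $\delta$. Its value has $2L-1$ kinks at which the slope jumps by $2$. Hence $\kappa(\varepsilon)\ge M-1$ for all $\varepsilon<1$.

Our lower bounds come from value functions of this shape with many more teeth. Say that $V$ is an *$(N,\eta)$-sawtooth* if $N$ is a positive even integer, $V(0)=V(1)=0$, and

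$$\int_0^1\left|V'(t)-(-1)^{\lfloor Nt\rfloor}\right|dt\le\eta .$$

The mean of $(-1)^{\lfloor Nt\rfloor}$ over an interval of length $h$ is at most $1/(Nh)$ in absolute value. Replacing $V'$ with this square wave changes $\operatorname{Err}(h)$ by at most $2\eta$. An $(N,\eta)$-sawtooth therefore satisfies

$$(4)\qquad \operatorname{Err}(h)\ge1-h-2\eta-\frac1{Nh}.$$

Whenever (2) holds, taking $h=N^{-1/2}$ yields

$$(5)\qquad \kappa(\varepsilon)\ge\tfrac12(1-\varepsilon-2\eta)\sqrt N-1 .$$

To construct a game, we first choose its marginal payoffs and the strategies that we want played. We then supply incentives through additional messages and transfers that do not depend on $t$. The next theorem bounds the number of messages needed. Recall that a matrix $S$ has *nonnegative rank* at most $R$ if $S(i,j)=\phi(i)\cdot q(j)$ for some vectors $\phi(i),q(j)\in\mathbb R^R_+$. We write $\Delta(\mathcal X)$ for the set of probability distributions on a finite set $\mathcal X$.

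THEOREM 2: *Let $B$ be a matrix with row set $\mathcal X$, column set $\mathcal Y$, and entries in $[-1,1]$. For each $i$ in a finite set $\Omega$, take $t_i\in[0,1]$, $v_i\in[-1,1]$, $x_i\in\Delta(\mathcal X)$, and $y_i\in\Delta(\mathcal Y)$. Suppose that*

$$S(i,j)=v_j-v_i+(t_i-t_j)\,x_iBy_j$$

*has nonnegative rank at most $R$, and let $n=|\mathcal X|+|\mathcal Y|+R$. Then there are sets $\mathcal X'$ and $\mathcal Y'$ of at most $2n$ elements each, and a function $A$ on $(\mathcal X\times\mathcal X')\times(\mathcal Y\times\mathcal Y')$ with $|A|\le6n^2$, having the following property. Extend $B$ to this domain by ignoring the new coordinates. Then for each $i$, the game $A+t_iB$ has value $v_i$ and a saddle point whose marginals on $\mathcal X$ and $\mathcal Y$ are $x_i$ and $y_i$.*

PROOF: Write $S(i,j)=\phi(i)\cdot q(j)$. Discard the coordinates in which $\phi$ vanishes identically, and rescale so that each remaining coordinate of $\phi$ has maximum $1$. Since $S\le3$, all coordinates of $q(j)$ are then at most $3$. Put

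$$\zeta(j)=v_j\mathbf 1-t_jBy_j\in[-2,2]^{\mathcal X}.$$

Let $\mathcal Y'$ consist of the vectors $(\zeta,q)$ of the form $(\pm3ne,0)$ or $(0,3ne)$, where $e$ is a unit coordinate vector. There are at most $2n$ of them. The vector $(\zeta(j),q(j))$ has $\ell_1$ norm at most $3n$ and $q(j)\ge0$, so it is the mean of some $y_j'\in\Delta(\mathcal Y')$.

For each $i$, define a function on $\mathcal Y\times\mathcal Y'$ by

$$\psi_i(a',\zeta,q)=v_i+\phi(i)\cdot q-x_i\cdot\zeta-t_i(x_iB)_{a'} .$$

We have $|\psi_i|\le3n+2\le4n$. For every $j$, the expectation of $\psi_i$ under $y_j\otimes y_j'$ is

$$v_i+S(i,j)-(v_j-t_jx_iBy_j)-t_ix_iBy_j=0 .$$

Each $\psi_i$ is the sum of a function of $a'$ and a linear function of $(\zeta,q)$, so the span of the $\psi_i$ has dimension at most $n$. Choose among them a basis of maximal volume. By Cramer's rule, each $\psi_i$ has coordinates in $[-1,1]$ in this basis. Let $\mathcal X'$ consist of the basis functions multiplied by $\pm n$, or of the zero function if the span is trivial. Then $\psi_i$ is the mean of some $x_i'\in\Delta(\mathcal X')$.

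Now set

$$A\big((a,\psi),(a',\zeta,q)\big)=\zeta_a+\psi(a',\zeta,q),$$

so that $|A|\le3n+4n^2\le6n^2$. At $t_i$, against $y_i\otimes y_i'$, every row $(a,\psi)$ earns

$$\zeta_a(i)+t_i(By_i)_a=v_i.$$

Against any column $(a',\zeta,q)$, the strategy $x_i\otimes x_i'$ earns

$$x_i\cdot\zeta+\psi_i(a',\zeta,q)+t_i(x_iB)_{a'}=v_i+\phi(i)\cdot q\ge v_i .$$

These two strategies therefore form a saddle point with value $v_i$. *Q.E.D.*

The proof adapts the factorization argument of Yannakakis (1991) for extended formulations of polytopes. As in his theorem, the rank condition is also necessary. If $(x_i,y_i)$ are saddle points of $d\times d$ games $A+t_iB$ with values $v_i$, then

$$S(i,j)=[x_i(A+t_iB)-v_i\mathbf 1]\cdot y_j+x_i\cdot[v_j\mathbf 1-(A+t_jB)y_j],$$

which has nonnegative rank at most $2d$.

We next describe data for Theorem 2 that force a sawtooth. Fix an integer $K\ge2$ and an even integer $W>12K^6$. Put $\gamma=K^{-2}$, and let $Q$ be the largest odd integer not exceeding $(1-\gamma)W$. Then $Q-1\ge(1-2\gamma)W\ge W/2$. Let $\Omega=\{0,\dots,Q-1\}^K$, and read each string $i\in\Omega$ as an integer in base $W$:

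$$T(i)=\sum_{k=1}^K\lambda_ki_k,\qquad\lambda_k=W^{K-k}.$$

The largest of these integers, $N$, is even and satisfies $(W/2)^K\le N\le W^K$.

Define a distribution $\pi$ on digit positions by $\pi_k=\gamma$ for $k<K$ and $\pi_K=1-(K-1)\gamma$. Let $\alpha=\pi_K^2\ge1-2/K$, let $\chi(i)\in\{0,1\}$ be the parity of $i_K$, and set

$$t_i=T(i)/N,\qquad v_i=\alpha\chi(i)/N .$$

For a pair of strings $(i,j)$, write $\sigma_k=\operatorname{sgn}(i_k-j_k)$ and $z_k=|\sigma_k|$.

DEFINITION: Functions $E_0,\dots,E_{K-1}$ on $\Omega\times\Omega$ form a *system of equality tests of size $R$* if:

(a) $E_0\equiv1$, and $E_k(i,j)=E_{k-1}(i,j)$ whenever $i_k=j_k$;

(b) there is a family $\Phi$ of at most $R$ nonnegative functions on $\Omega$ such that, for every fixed $j$ and $k$, each of

$$E_k,\qquad 1-E_k,\qquad 1-z_l+\gamma^2/2-E_k\quad(1\le l\le k),$$

viewed as a function of $i$, is a nonnegative linear combination of members of $\Phi$.

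Thus $E_k=1$ if the first $k$ digits agree, and $0\le E_k\le\gamma^2/2$ otherwise. Condition (b) asks that these inequalities be certified by one family of functions for all $j$. Given such a system, define

$$(6)\qquad b(i,j)=\sum_{k=1}^K\pi_k^2\,\sigma_k\,E_{k-1}(i,j).$$

This will be the marginal payoff when player 1 acts as if the parameter were $t_i$ and player 2 as if it were $t_j$. It has the sign of $t_i-t_j$, and its magnitude is $\alpha$ when only the last digits differ.

THEOREM 3: (i) *For any system of equality tests of size $R$, the matrix $S(i,j)=v_j-v_i+(t_i-t_j)b(i,j)$ has nonnegative rank at most $R(KQ)^4$.*

(ii) *If $\theta\in(0,1]$ and $V$ is a 1-Lipschitz function with $V(t_i)=\theta v_i$ for all $i\in\Omega$, then $V$ is an $(N,\,1-\theta+6/K)$-sawtooth.*

PROOF: (i) Multiply each member of $\Phi$ by the indicator of each event that specifies four digits of $i$, with repetitions allowed. This gives at most $R(KQ)^4$ nonnegative functions on $\Omega$. Write $F\succeq F'$ if $F-F'$ is a nonnegative linear combination of them. Fix $j$, and regard every expression below as a function of $i$. It suffices to show that $S\succeq0$.

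If $g\ge0$ depends on at most four digits and $F$ is one of the functions in (b), then $gF\succeq0$. Taking $F=E_0$ gives $g\succeq0$. Moreover, if $g$ and $g'$ depend on the same four digits, then

$$(7)\qquad |g|\le g'\quad\text{implies}\quad gE_k\succeq-g'E_k\succeq-g' .$$

We first split $T(i)-T(j)$ into terms that involve at most three digits each. Let $\Delta_k=\lambda_k(i_k-j_k)$, with the conventions $\Delta_{K+1}=0$ and $z_0=0$. Put

$$w_k=(1-z_{k-1})z_k(\Delta_k+\Delta_{k+1}),\qquad \rho_k=z_{k-1}z_k\Delta_{k+1}.$$

Then $w_k+\rho_k=(1-z_{k-1})\Delta_k+z_k\Delta_{k+1}$, and these terms sum to $T(i)-T(j)$. Therefore

$$(8)\qquad NS=\alpha(\chi(j)-\chi(i))+\sum_kw_kb+\sum_k\rho_kb .$$

Since $|\Delta_{k+1}|\le(1-\gamma)\lambda_k$, we have $w_k=\sigma_k|w_k|$ and

$$(9)\qquad \gamma\lambda_k(z_k-z_{k-1})\le|w_k|\le\lambda_{k-1},\qquad|\rho_k|\le\lambda_kz_{k-1}.$$

We bound the parts of (8) in terms of $\Lambda=\sum_{l<K}\lambda_{l+1}z_l\succeq0$.

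Expand $w_kb$ using (6), and consider the term $w_k\sigma_lE_{l-1}$. For $l<k$, (7) gives

$$w_k\sigma_lE_{l-1}\succeq-|w_k|z_l.$$

For $l>k$, use (7), then the third function in (b) multiplied by $|w_k|$. Because $|w_k|(1-z_k)=0$, this gives

$$w_k\sigma_lE_{l-1}\succeq-|w_k|E_{l-1}\succeq-(\gamma^2/2)|w_k| .$$

For the remaining term, note that (a) implies

$$E_{k-1}-1+\sum_{l<k}z_l=\sum_{l<k}z_l\,[E_l+(1-E_{l-1})].$$

Multiplying by $|w_k|$ yields

$$w_k\sigma_kE_{k-1}\succeq|w_k|-\sum_{l<k}|w_k|z_l.$$

Add these bounds with the weights $\pi_l^2$, whose sum is at most one. Since $|w_k|z_{k-1}=0$ and $|w_k|\le\lambda_{k-1}$, we obtain

$$w_kb\succeq\beta_k|w_k|-2\lambda_{k-1}\sum_{l\le k-2}z_l,$$

where $\beta_k=\gamma^2/2$ for $k<K$ and $\beta_K=\alpha$. Summing over $k$, and using $\sum_{k\ge l+2}\lambda_{k-1}\le2\lambda_{l+1}$,

$$\sum_kw_kb\succeq\alpha|w_K|+\frac{\gamma^2}2\sum_{k<K}|w_k|-4\Lambda .$$

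By (7) and (9), we also have

$$\sum_k\rho_kb\succeq-\Lambda,\qquad \sum_{k<K}|w_k|\succeq\gamma(W-1)\Lambda .$$

Finally, if $z_{K-1}=0$ then $|w_K|=|i_K-j_K|\ge|\chi(j)-\chi(i)|$. Hence

$$\alpha|w_K|+\alpha(\chi(j)-\chi(i))\succeq-z_{K-1}\succeq-\Lambda .$$

Substitution in (8) gives $NS\succeq[\gamma^3(W-1)/2-6]\Lambda\succeq0$, because $W-1\ge12K^6$.

(ii) The smallest and largest strings end in even digits, so $V(0)=V(1)=0$. Call a cell $[a/N,(a+1)/N]$, with $a$ an integer, *good* if its endpoints are $t_i$ and $t_j$ for strings that differ only in the last digit. The number of good cells is

$$Q^{K-1}(Q-1)\ge(1-2\gamma)^KW^K\ge(1-2/K)N .$$

Since $W$ is even, $\chi(i)$ is the parity of $T(i)$. Thus $V$ changes by $(-1)^a\theta\alpha/N$ across a good cell. As $|V'|\le1$, the integral of $|V'-(-1)^a|$ over that cell is $(1-\theta\alpha)/N$. The other cells contribute at most $4/K$ in total, and $1-\theta\alpha\le1-\theta+2/K$. *Q.E.D.*

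Hrubeš (2012, 2020) obtained related small nonnegative factorizations for matrices of distances and perturbed Hamming distances.

## 3. APPLICATIONS

To apply Theorem 1 we need a small cover. To apply Theorems 2 and 3 we need a small system of equality tests that the marginal payoffs can carry out. We now supply both in several settings. Logarithms are natural unless a base is shown.

### 3.1. *Matrix Games*

Let $\mathcal G_d$ be the class of games $f(x,y,t)=xG(t)y$ in mixed strategies, where $G(t)$ is a $d\times d$ matrix and each entry of $G'(t)$ is 1-Lipschitz with values in $[-1,1]$.

THEOREM 4: *There are absolute constants $c,C>0$ such that:*

(i) *For all $d\ge2$ and $\varepsilon\in(0,1)$, every game in $\mathcal G_d$ has $\kappa(\varepsilon)\le d^{\,C\varepsilon^{-2}\log d}$.*

(ii) *For all sufficiently large $d$, there is a $d\times d$ game $A+tB$, with $|A|\le2$ and $|B|\le1$, whose value is an $(N,\,C/\log d)$-sawtooth for some $N\ge d^{\,c\log d}$.*

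PROOF: (i) Put $\delta=\varepsilon/10$ and $m=\lceil32\delta^{-2}\log(4d)\rceil$. Divide $[0,1]$ into $\lceil4/\delta\rceil$ intervals $J$ of length at most $\delta/4$, and fix a point $\tau\in J$ in each.

Let $\hat y$ be the empirical distribution of $m$ independent draws from a mixed strategy $y$. By Hoeffding's inequality, the probability that $\|G'(\tau)(y-\hat y)\|_\infty>\delta/4$ is at most $2d\exp(-m\delta^2/32)\le1/2$. Hence the sets

$$\{y:\|G'(\tau)(y-\hat y)\|_\infty\le\delta/4\}\times J,$$

as $\hat y$ ranges over the at most $d^m$ empirical distributions, cover $Y\times J$. On each set, $f_t(x,\cdot,\cdot)$ stays within $\delta/2$ of $xG'(\tau)\hat y$. Theorem 1 applies with $M\le\lceil4/\delta\rceil d^m$ and gives the bound.

(ii) Let $r$ be a multiple of $4$, and put $K=r^2$ and $W=2^{K/2}$. Take $r$ large enough that $W>12K^6$ and $2^{-r/4}\le\gamma^2/2$. We build equality tests from matrices over the two-element field $\mathbb F_2$.

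An $r\times r$ matrix of rank at most $r/4$ is the product of an $r\times(r/4)$ matrix and an $(r/4)\times r$ matrix. So at most $2^{K/2}$ of the $2^K$ matrices have such a rank. As $Q\le2^{K/2}$, we can choose $r\times r$ matrices $H_0,\dots,H_{Q-1}$, one at a time, so that the sum of any two distinct ones has rank greater than $r/4$.

Divide a $K\times K$ array into $K$ blocks of size $r\times r$, numbered $1,\dots,K$. Let $P_k(i)$ be the matrix with $H_{i_l}$ in block $l$ for each $l\le k$ and zeros elsewhere. With $u,u'$ independent and uniform on $\mathbb F_2^K$, define

$$(10)\qquad E_k(i,j)=\mathbb E\,(-1)^{u^\top(P_k(i)+P_k(j))u'}=\Pr\left[u^\top P_k(i)=u^\top P_k(j)\right].$$

Condition (a) is immediate. For (b), first put into $\Phi$ the indicators of the level sets of $i\mapsto u^\top P_k(i)$, for all $k$ and $u$. By the second expression in (10), these at most $K4^K$ functions generate $E_k$ and $1-E_k$.

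Next fix $l\le k$. Let $\xi,\xi'\in\mathbb F_2^r$ be the parts of $u$ and $u'$ that correspond to the rows and columns of block $l$, and condition on the other $2K-2r$ coordinates. Then

$$u^\top P_k(i)u'=\xi^\top H_{i_l}\xi'+\ell_i(\xi,\xi'),$$

where $\ell_i$ is one of the $2^{2r+1}$ affine functions of $(\xi,\xi')$. The conditional expectation $e$ of the sign in (10) therefore depends on $i$ only through the pair $(i_l,\ell_i)$.

If $z_l=1$, the average of that sign over $\xi'$ is zero unless $\xi^\top(H_{i_l}+H_{j_l})$ equals one particular vector. This event has probability at most $2^{-r/4}\le\gamma^2/2$. If $z_l=0$, we simply have $e\le1$. In both cases

$$1-z_l+\gamma^2/2-e\ge0 .$$

The left side is thus a nonnegative combination of the indicators of the level sets of $i\mapsto(i_l,\ell_i)$. These sets do not depend on $j$. Add their indicators to $\Phi$, for all $k$, $l$, and values of the conditioning coordinates. Averaging over those values establishes (b), with

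$$R\le K4^K+K^2\,2^{2K-2r}\,Q\,2^{2r+1}\le3K^2Q4^K .$$

We now implement (6) with bounded marginal payoffs. Let

$$\mathcal X=\mathcal Y=\{1,\dots,K\}\times\{0,\dots,Q-1\}\times\mathbb F_2^K\times\mathbb F_2^K,$$

$$B\big((k,\nu,u,g),(k',\nu',u',g')\big)=\mathbf 1\{k=k'\}\,\operatorname{sgn}(\nu-\nu')\,(-1)^{g\cdot u'+u\cdot g'} .$$

Under $x_i$, player 1 draws $k$ from $\pi$ and, independently, a uniform $u$, and plays $(k,i_k,u,P_{k-1}(i)^\top u)$. Under $y_j$, player 2 draws $k'$ and $u'$ in the same way, and plays $(k',j_{k'},u',P_{k'-1}(j)u')$. By the first expression in (10), $x_iBy_j=b(i,j)$.

By Theorem 3(i), Theorem 2 applies with

$$n\le2KQ4^K+3K^2Q4^K(KQ)^4\le2^{5K}$$

for large $r$. It yields a game with at most $2n^2$ strategies per player, intercepts bounded by $6n^2$, and $V(t_i)=v_i$ for all $i$. By Theorem 3(ii), its value is an $(N,6/K)$-sawtooth, where $N\ge(W/2)^K=2^{K^2/2-K}$.

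Apply Example 1 with $L=6n^2$. Since $N$ is even, the new value is an $(LN,6/K)$-sawtooth. The new game has intercepts in $[-2,2]$ and at most $12n^4\le2^{21K}$ strategies per player. Given $d$, choose the largest $r$ with $2^{21K}\le d$, and duplicate strategies until there are exactly $d$. Then $K/\log_2d\to1/21$ as $d\to\infty$, and the result follows. *Q.E.D.*

The sampling step in part (i) is due to Althöfer (1994) and Lipton and Young (1994), and covers of this kind are studied by Alon, Lee, and Shraibman (2014). Test (10) follows Ambainis (1996), in whose protocol one party sends a row of an encoded array and the other sends a column. We use random linear combinations of rows and columns, together with codes in the rank metric (Delsarte (1978)), to make the error smaller than $\gamma^2$. Encoding block by block is what makes condition (b) hold with a small family.

COROLLARY 1: *There is an absolute constant $c_1>0$, and for each $\varepsilon\in(0,1)$ a constant $C_1=C_1(\varepsilon)$, such that for all $d$ sufficiently large in terms of $\varepsilon$:*

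(i) *The maximum of $\kappa(\varepsilon)$ over $\mathcal G_d$ lies between $d^{\,c_1\log d}$ and $d^{\,C_1\log d}$.*

(ii) *Every game in $\mathcal G_d$ has $\operatorname{Err}(h)\le\varepsilon$ for all $h\le d^{-C_1\log d}$. Some game in $\mathcal G_d$ has $\operatorname{Err}(h)>\varepsilon$ for all $h$ with $d^{-c_1\log d}\le h\le(1-\varepsilon)/2$.*

PROOF: By Theorem 4(i), we can choose $C_1$ so that $8\kappa(\varepsilon/2)/\varepsilon\le d^{\,C_1\log d}$ throughout $\mathcal G_d$. The upper bounds follow from this and from (2) applied with $\varepsilon/2$. The lower bounds, with $c_1=c/3$, follow from Theorem 4(ii), (4), and (5). *Q.E.D.*

The failure in part (ii) is not a matter of equilibrium selection. Outside a countable set of parameter values, every equilibrium reports the true derivative of $V$. That derivative is close to $1$ or $-1$ at most $t$, while the effect of a change of size $d^{-100}$, per unit of change, is close to zero at most $t$ when $d$ is large.

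### 3.2. *Discrete Parameter Spaces*

In mechanism design the envelope formula is used in its integral form. The saddle-point version is needed when renegotiation makes the message game one of pure conflict, as in Segal and Whinston (2002). Suppose that the parameter is confined to a grid $0=\tau_0<\dots<\tau_n=1$ with mesh $h$, and let $p_l$ be the value of $f_t$ at a saddle point for $\tau_l$. The discrete counterpart of the integral formula is

$$(11)\qquad \Big|V(1)-V(0)-\sum_{l<n}(\tau_{l+1}-\tau_l)p_l\Big|\le\varepsilon .$$

For a single decision maker under the same normalization, the convexity argument of Section 2 gives (11) whenever $h\le\varepsilon/4$.

COROLLARY 2: *Fix $\varepsilon\in(0,1)$, and let $d$ be sufficiently large. If $h\le d^{-C_1\log d}$, then (11) holds for every game in $\mathcal G_d$ and every choice of saddle points. There are a game in $\mathcal G_d$ and a grid with $h\le d^{-c_1\log d}$ for which (11) fails for every choice of saddle points.*

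PROOF: Take a smallest set of $(\varepsilon/2)$-breakpoints. At most $2\kappa(\varepsilon/2)$ grid intervals meet it, and each of these contributes at most $2h$ to the error. The others contribute at most $\varepsilon/2$ in total. The choice of $C_1$ gives (11).

For the second claim, take the $(N,\eta)$-sawtooth of Theorem 4(ii). If $\tau$ is uniform on $(0,1/N)$, the expectation of

$$\frac2N\sum_{a=0}^{N/2-1}V'(\tau+2a/N)$$

is at least $1-2\eta$. We can therefore choose $\tau$ so that this expression is at least $1-2\eta$ and the envelope formula holds at all saddle points for each $\tau+2a/N$. Use these points, together with $0$ and $1$, as the grid. Its mesh is at most $2/N$. The sum in (11) is at least $1-2\eta-2/N$, whereas $V(1)=V(0)$. *Q.E.D.*

### 3.3. *Linear Programs with Parameterized Constraints*

The same phenomenon arises for a single decision maker when the parameter enters the constraints. Let a planner choose a lottery $x$ over $d$ activities with yields $w$, subject to $d$ linear constraints:

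$$(12)\qquad V(t)=\max\{x\cdot w:\;x(A+tB)\ge0\}.$$

Assume that $|w|\le4$, $|A|\le6$, and $|B|\le1$ entry by entry, and that some lottery $\hat x$ satisfies every constraint with slack at least $1$ for all $t$. Corollary 5 of Milgrom and Segal (2002) then gives the Lagrangian envelope formula almost everywhere.

COROLLARY 3: *Corollary 1(ii) holds, with different constants, for this class of programs in place of $\mathcal G_d$.*

PROOF: By duality, $V(t)=\min_{y\ge0}\max_x[x\cdot w+x(A+tB)y]$. Evaluating at $\hat x$ shows that any minimizer satisfies $4\ge V(t)\ge-4+\sum_ly_l$. We may thus restrict $y$ to the simplex $\{y\ge0:\sum_ly_l\le8\}$. This makes $V/8$ the value of a game in $\mathcal G_{d+1}$, which gives the upper bound.

For the lower bound, take the game $G(t)$ of Theorem 4(ii) with $\lfloor d/2\rfloor$ strategies per player. Its payoffs lie in $[-3,3]$. For each row $a$ and each $\omega\in\{-4,4\}$, create an activity with yield $\omega$ and coefficient $G_{aa'}(t)-\omega$ in constraint $a'$. The constraints say that the expected yield does not exceed the expected payoff against any column. Hence (12) equals the value of the game. Any activity with $\omega=-4$ serves as $\hat x$, and duplication brings the numbers of activities and constraints to $d$. *Q.E.D.*

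### 3.4. *Games of Incomplete Information*

The referee in the Introduction was limited by the independence of the players' randomizations. To see that this matters, consider zero-sum games in which each player privately observes one of at most $d$ types and then takes one of at most $d$ actions. The common prior does not depend on $t$. Payoffs depend on types and actions and are affine in $t$, with slopes in $[-1,1]$ and unrestricted intercepts. Here $X$ and $Y$ are the sets of behavior strategies, and $V$ is the ex ante value.

THEOREM 5: *There are absolute constants $c_2,C_2>0$ such that, for each $\varepsilon\in(0,1)$:*

(i) *If the types are independent and $d\ge2$, then $\kappa(\varepsilon)\le d^{\,C_2\varepsilon^{-2}\log d}$.*

(ii) *For all sufficiently large $d$, there is a game with correlated types and a full-support prior in which $\kappa(\varepsilon)\ge\exp\big(\exp(c_2\sqrt{\log d})\big)$.*

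PROOF: Identify a behavior strategy with the distribution that it induces on the player's type-action pairs. With independent types, the game is a matrix game with at most $d^2$ pure strategies per player, restricted to mixed strategies with prescribed type marginals. The cover in the proof of Theorem 4(i) remains valid under this restriction, so Theorem 1 gives (i).

For (ii), take an integer $s\ge4$, and put $K=2^s$ and $W=K^7$. Choose a prime $p$ with $W<p<2W$. Let $m_1,\dots,m_K$ be the multilinear monomials in $s$ variables, and define polynomials $P_k(i)=\sum_{l\le k}i_lm_l$ over $\mathbb F_p$. With $u$ uniform on $U=\mathbb F_p^s$, put

$$E_k(i,j)=\Pr[P_k(i)(u)=P_k(j)(u)].$$

Condition (a) holds, and the indicators of the level sets of the maps $i\mapsto P_k(i)(u)$ generate $E_k$ and $1-E_k$.

For the rest of (b), we follow the usual proof of the polynomial identity test (Schwartz (1980)). Fix $l\le k$. Substitute $u_1,\dots,u_n$ for the first $n$ variables of $P_k(i)$, and let $a_n(i)$ be the coefficient of the monomial obtained by deleting those variables from $m_l$. Thus $a_0(i)=i_l$ and $a_s(i)=P_k(i)(u)$. Given $u_1,\dots,u_{n-1}$, the quantity $a_n(i)$ is an affine function of $u_n$, and $a_{n-1}(i)$ is one of its two coefficients. Consequently,

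$$\mathbf 1\{a_{n-1}(i)=a_{n-1}(j)\}+1/p-\Pr\nolimits_{u_n}[a_n(i)=a_n(j)]$$

is nonnegative and depends on $i$ only through those two coefficients. Add the indicators of the level sets of this pair to $\Phi$. Averaging over $u_1,\dots,u_{n-1}$ and summing over $n$ gives $1-z_l+s/p-E_k$. Since $s/p\le\gamma^2/2$, condition (b) holds with $R\le2sK^2p^{s+1}=2^{O(s^2)}$.

Let both type spaces be $U$, and put $\theta=(3+\varepsilon)/4$. The prior $\mu$ spreads probability $\theta$ uniformly over the pairs with $u=u'$, and the rest uniformly over the other pairs. Its marginals are uniform. An action is a triple $(k,\nu,g)$ consisting of a digit position, a digit, and an element of $\mathbb F_p$. On type-action pairs, define

$$B=\mathbf 1\{u=u',\,k=k',\,g=g'\}\operatorname{sgn}(\nu-\nu').$$

Let $x_i=y_i$ draw $u$ uniformly and $k$ independently from $\pi$, and take the action $(k,i_k,P_{k-1}(i)(u))$. Then $x_iBy_j=b(i,j)/|U|$. Theorems 3(i) and 2, applied with the values $v_i/|U|$, supply $2^{O(s^2)}$ additional messages and transfers $\hat A$.

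Include these messages in the actions, and let the payoff in the game of incomplete information be

$$\frac{\theta\hat A}{|U|\,\mu(u,u')}+tB .$$

For strategies $x,y$ with uniform type marginals, its expectation under $\mu$ is $\theta|U|\,x(\hat A+tB)y$. The saddle points given by Theorem 2 have uniform type marginals, so they are saddle points of this game. Hence $V(t_i)=\theta v_i$.

By Theorem 3(ii), $V$ is an $(N,\eta)$-sawtooth with $N\ge2^K$ and $\eta=(1-\varepsilon)/4+6/K$. Compactness and Theorem 1 make $\kappa$ finite at every tolerance, so (5) applies. It gives $\kappa(\varepsilon)\ge\tfrac18(1-\varepsilon)2^{K/2}$ for large $s$. The numbers of types and actions are $2^{O(s^2)}$, so we may take $s$ proportional to $\sqrt{\log d}$. Since $K=2^s$, this proves (ii). *Q.E.D.*

The lower bound in (ii) eventually exceeds $\exp((\log d)^a)$ for every fixed $a$. Independence therefore cannot be dropped from (i), even at the cost of a higher power of $\log d$.

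## 4. CONCLUSION

The envelope formula looks the same for maximization problems and for zero-sum games, but its range of validity is very different. With a fixed choice set and uniformly smooth payoffs, a maximizer's value is well predicted over steps whose size does not depend on the number of alternatives. Under the same smoothness, the worst-case step for a game with $d$ strategies per player is $d^{-\Theta(\log d)}$. The exponent is set by the ability of marginal payoffs to recognize when two independently randomizing players are responding to the same parameter value.

Two questions remain open. The constant in our lower bound is absolute, while that in the upper bound grows as the tolerance shrinks, and we have not determined the true dependence on the tolerance. For correlated types, we have shown that the number of breakpoints can exceed every quasi-polynomial bound, but we do not know whether it can be exponential in a power of $d$.
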